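# It is Undecidable whether a Regular Language has a Rigid Non-Associative Lambek Grammar

Claude

*Autonomous unpublished manuscript*

**Abstract**

Béchet and Foret showed that the $k$-valued grammars of the non-associative Lambek calculus without product (NL) generate only finitely many languages once their FA-arity is bounded. Functor-argument structures display this arity, while strings and well-bracketed strings hide it. We ask whether it can at least be bounded when the whole language is known and is given by a finite automaton.

It cannot. We show that (i) for each $k\ge1$, deciding whether a regular set of well-bracketed strings is generated by a $k$-valued NL grammar is $\Sigma^0_1$-complete, and that (ii) it is undecidable whether a regular set of strings is generated by a rigid NL grammar. Both results hold over a fixed alphabet, for languages obtained by adding one sentence to the language of one fixed grammar of the class. Moreover, (iii) no computable function bounds the arity that is needed, even when a grammar with just one lexical entry too many is supplied. For classical categorial grammars, problem (i) is decidable.

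*Key words:* categorial grammars, non-associative Lambek calculus, lexical ambiguity, arity, regular languages, undecidability

## 1 Introduction

A categorial grammar is $k$-valued when it gives at most $k$ types to each word, and rigid when $k=1$. This restriction makes classical categorial grammars (AB grammars) learnable in Gold's model [1], from structures and from strings [2,3]. For the non-associative Lambek calculus NL [4], the kind of data matters. The $k$-valued NL grammars cannot be learned from strings [5] or from well-bracketed strings [6], but Béchet and Foret [7] proved that they can be learned from generalized functor-argument (FA) structures.

Their proof rests on the *FA-arity*, the largest number of arguments that a word takes. Each bound on it leaves finitely many languages, and FA structures reveal the right bound. They point out that strings and bracketings do not provide this information. This leaves open whether the information is missing only from finite samples. Suppose that we are given the entire language, as a finite automaton on strings or on trees. *Can we bound the arity that a $k$-valued grammar for it needs, and decide whether such a grammar exists?*

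To our knowledge this question has not been studied. The $k$-valued NL languages form a strict hierarchy [8], and we are asking for the level of a given language. For rigid AB grammars, consistent learning from strings is NP-hard [9], and every context-free language has a homomorphic encoding generated by such a grammar [10]. In the associative calculus, one type per word suffices for all context-free languages without the empty string, if the main type may be compound [11].

Minimization is undecidable for context-free grammars [12], but there even equivalence is undecidable. The bracketed languages of NL grammars are regular tree languages, so their equivalence is decidable. For regular languages, the least number of states of a nondeterministic automaton is computable [13], even when transitions carry strings [14]. One might therefore expect a positive answer.

We prove that the answer is negative. Type raising lets a word take its modifiers as arguments, and lets it accept a different set of them at each rank. A single type can thus store an arbitrary finite set of integers. We build a regular language that forces these sets to satisfy equations with union, intersection and addition, which Jeż and Okhotin [15] showed to be computationally expressive.

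Section 2 collects the known results that we use. Section 3 introduces chain automata and relates them to NL grammars. Section 4 shows that the number of chains needed for a regular language is not computable. Section 5 derives the theorems on grammars, and Section 6 summarizes.

## 2 Background

### 2.1 NL grammars and GAB deductions

**Definition 1 (NL grammars)** *Types* are built with $/$ and $\backslash$ from infinitely many primitive types, among them $S$. The antecedent of a sequent is a non-empty binary tree of types. NL has the axioms $A\vdash A$, the cut rule, the rules

$$\frac{(\Gamma,B)\vdash A}{\Gamma\vdash A/B}\qquad\qquad\frac{\Gamma\vdash B\qquad \Gamma'[A]\vdash C}{\Gamma'[(A/B,\Gamma)]\vdash C}$$

and their mirror images for $\backslash$. A *grammar* $G$ over a finite alphabet $\Sigma$ is a finite set of *entries* $a\mapsto A$. It is *$k$-valued* if each letter has at most $k$ entries. The set $\mathcal{BL}(G)$ consists of the binary trees over $\Sigma$ whose leaves can be replaced by types assigned to them so as to derive $S$. The set of their yields is $\mathcal L(G)$.

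**Definition 2 (GAB deductions and FA-arity [7])** A *GAB deduction* is a tree of types built with the rules

$$\frac{A/B\qquad C}{A}\ FApp\qquad\qquad\frac{C\qquad B\backslash A}{A}\ BApp\qquad\qquad\text{provided that } C\vdash B.$$

The premise $A/B$ or $B\backslash A$ is the *functor*. The *FA-arity* of $G$ is the largest number of consecutive rules that one leaf passes through on the functor side, in a GAB deduction of $S$ from types of $G$.

**Theorem 3 ([7, Theorem 16], building on [16])** *If $X$ is primitive, then $\Gamma\vdash X$ iff some GAB deduction with tree of leaves $\Gamma$ has conclusion $X$.*

Only subformulas of the leaves occur in a GAB deduction, and NL is decidable. Hence a finite tree automaton for $\mathcal{BL}(G)$ can be computed from $G$. The following criterion is essentially that of [16].

**Property 4** *If $X$ is primitive, then $A\vdash X$ iff $A=X$. Moreover, $A\vdash B/C$ iff*

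- *$A=A_1/A_2$ with $A_1\vdash B$ and $C\vdash A_2$, or*
- *$C=C_1\backslash C_2$ with $A\vdash C_1$ and $C_2\vdash B$.*

*The mirror statement holds for $A\vdash C\backslash B$.*

**Proof:** The first claim is Theorem 3 for one leaf. The right rules are invertible, so there are a context $\Gamma_B$ and a primitive type $X$ such that $\Gamma\vdash B$ iff $\Gamma_B[\Gamma]\vdash X$, for all $\Gamma$. Thus $A\vdash B/C$ iff $\Gamma_B[(A,C)]\vdash X$. By Theorem 3, this holds iff one GAB rule turns $A,C$ into a type $D$ with $\Gamma_B[D]\vdash X$, that is, with $D\vdash B$. ■

### 2.2 Equations over sets of integers

**Definition 5 (Systems)** A *system* has finitely many variables, some of which are *marked*. Each variable has a non-empty set of *clauses*. A clause is a possibly empty set of pairs of variables. There are two distinct distinguished variables, the input $I$ and the output $O$. The input is unmarked and its only clause is empty.

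For $n\ge1$, sets $[A]_n$ of positive integers are defined by induction on $m$. We have $m\in[A]_n$ iff one of the following holds:

- $A$ is marked and $m=1$;
- $A=I$ and $m=n$;
- every clause of $A$ contains a pair $(B,C)$ with $m\in[B]_n+[C]_n$.

Apart from the input, these are the one-letter conjunctive grammars in binary normal form [17], with union distributed over intersection.

**Theorem 6**

(a) *[18] Every recursively enumerable language has the form $h(L_1\cap L_2)$, where $h$ is a homomorphism and $L_1,L_2$ are linear context-free languages.*

(b) *[15] Let $L$ be a finite intersection of linear context-free languages over the digits of a base $\kappa\ge2$, whose strings all begin with a non-zero digit. Then the set of numbers written in $L$ is defined by a one-letter conjunctive grammar.*

Part (b) is proved in [15] for all languages of trellis automata, which include these intersections [19].

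**Property 7** *There is a system for which $\mathcal K=\{n\mid [O]_n\ne\emptyset\}$ is $\Sigma^0_1$-complete, no variable occurs in its own clauses, and $I$ occurs in exactly one pair, as its left component only.*

**Proof:** Take a $\Sigma^0_1$-complete set $\mathcal H$ and write $\{0^i\mid i\in\mathcal H\}=h(L_1\cap L_2)$. We may assume that $L_1,L_2\subseteq\Theta^+$, where $\Theta=\{2,\dots,\kappa-2\}$. Let $\mathcal U$ and $\mathcal V$ be the sets of numbers written in base $\kappa$ in

$$\Theta^+0^+\qquad\text{and}\qquad L_110^*\cap L_210^*\cap\{w\,1\,h(w)\mid w\in\Theta^+\}.$$

Adding $\kappa^i$ to a member of $\mathcal U$ causes no carry, and can create a digit 1 only at position $i$. Therefore $\kappa^i+\mathcal U$ meets $\mathcal V$ iff $i\in\mathcal H$.

By Theorem 6(b), $\mathcal U$ and $\mathcal V$ are the values of variables $U$ and $V$. Take two copies of all variables, and let the clauses of each copy refer to the other copy. Then no variable occurs in its own clauses. Now add $I$ and three more variables:

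- a marked variable $\mathit{One}$, whose only clause is empty;
- $U'$, with the clause $\{(U,\mathit{One})\}$;
- $O$, with the clauses $\{(I,U')\}$ and $\{(V,\mathit{One})\}$.

Then $[O]_n=((n+\mathcal U)\cap\mathcal V)+1$. So $\mathcal K$ is recursively enumerable, and $\kappa^i\in\mathcal K$ iff $i\in\mathcal H$. ■

This system and the set $\mathcal K$ are fixed from now on.

## 3 Combs and chain automata

### 3.1 Chain automata

**Definition 8 (Chain automaton)** A *chain* $q$ is a non-empty finite sequence of states $q[1],\dots,q[\ell]$, and $q[1]$ is its *head*. Each state is *labelled* by a set of letters. A *chain automaton* consists of finitely many disjoint chains, a set of initial chains, a set of final states, and a set of *jumps*, each going from a state to the head of a chain.

A *run* starts at the head of an initial chain. Each move is a jump or a *step* to the next state of the current chain. The run $s_1\cdots s_m$ *reads* $x_1\cdots x_m$ if each $x_i$ belongs to the label of $s_i$. It *accepts* this string if $s_m$ is final.

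Two operations produce new accepted strings. We may *exchange* a letter for any other letter in the label of the state that reads it. We may also *splice* two accepting runs at a common state.

### 3.2 From grammars to chain automata

The *comb* of a string is the tree $comb(a_1\cdots a_m)=(\cdots((a_1,a_2),a_3)\cdots,a_m)$.

**Definition 9 (Automaton of a grammar)** Fix a grammar $G$. Given a letter $a$ and a type $A_0$, write $A_{i-1}=A_i/C_i$ for $i=1,2,\dots$ as long as possible. The *chain of $(a,A_0)$* has states carrying the types $A_0,A_1,\dots$. Its head is labelled $\{a\}$. For $i\geq 1$, the state carrying $A_i$ is labelled by the letters that have a type deriving $C_i$.

For each entry $a\mapsto A$, the automaton $\mathcal A(G)$ has the chain of $(a,A)$ as an initial chain. If $A=B\backslash A'$, it also has a non-initial copy of the chain of $(a,A')$, the *jump chain* of the entry. The jumps to this chain come from the states whose type derives $B$. The final states are those of type $S$.

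On a comb, $FApp$ is a step and $BApp$ is a jump. Theorem 3 therefore gives:

**Property 10** *$\mathcal A(G)$ accepts $w$ iff $comb(w)\in\mathcal{BL}(G)$. The number of consecutive steps in an accepting run is at most the FA-arity of $G$.*

**Example 1** Let $b\mapsto N\backslash S$. With $a\mapsto N$, the run on $ab$ makes a jump. With the raised type $a\mapsto S/(N\backslash S)$, it makes a step. The bracketing is the same.

### 3.3 From chain automata to grammars

Iterated raising is used in [7, Section 4] to obtain infinite elasticity. We refine it so as to control each argument separately.

Call a chain automaton *lexical* if:

- each head is labelled by a single letter;
- no jump leads to an initial chain;
- every letter in the label of a non-head state labels the head of some non-initial chain.

For a set $E$ of states, let $L_E$ be the set of strings read by runs that end in $E$.

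**Theorem 11** *Let $E_\sharp,E_\flat$ be sets of states of a lexical chain automaton, and let $\sharp,\flat$ be new letters. One can construct a grammar $G$ with*

$$\mathcal{BL}(G)=\{(comb(w),\sharp)\mid w\in L_{E_\sharp}\}\ \cup\ \{(\flat,comb(w))\mid w\in L_{E_\flat}\}.$$

*It has one entry for $\sharp$, one for $\flat$, and one for each chain, assigned to the letter of its head. Its FA-arity is at most the maximal length of a chain plus one.*

**Proof:** Take primitive types $N$ and $X_q$, one for each chain $q$, distinct from each other and from $S$. Extend each chain $q$ by an *end position* $\bar q$, which is not a state. Let $s^+$ be the position that follows the state $s$. Order the states linearly and write $E_{<s}$ for the set of elements of $E$ before $s$. Define

$$U_{\bar q}=X_q,\qquad U_s=U_{s^+}/(N\backslash U_{s^+}),$$

$$W_\emptyset=N,\qquad W_E=U_{s^+}/(W_{E_{<s}}\backslash U_{s^+})\quad\text{for } s=\max E,$$

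$$P_{\bar q}=X_q,\qquad P_s=P_{s^+}/(N\backslash V_s).$$

Here $V_s=X_q$ if $s^+=\bar q$. Otherwise $V_s=W_{E(s)}$, where $E(s)$ consists of $s^+$ and of the heads of non-initial chains whose letter belongs to the label of $s^+$.

The entry of an initial chain $q$ has type $P_{q[1]}$. The entry of a non-initial chain $q$ has type $M_q=W_E\backslash P_{q[1]}$, where $E$ is the set of states with a jump to $q$. Finally, $\sharp\mapsto W_{E_\sharp}\backslash S$ and $\flat\mapsto S/W_{E_\flat}$.

By Property 4 and induction on $E$:

(1) $A\vdash W_E$ iff $A=N$, or $A=A_1/A_2$ with $A_1\vdash U_{s^+}$ and $W_{E_{<s}}\backslash U_{s^+}\vdash A_2$ for some $s\in E$.

We claim that, for every state $t$:

(2) $P_t\vdash W_E$ iff $t\in E$.

Since $N\vdash W_{E_{<s}}$, (1) gives $U_s\vdash W_E$ for all $s\in E$. Hence $U_{s^+}\vdash V_s$ for every state $s$. By induction from the end of the chain, we get $P_s\vdash U_s$. This proves the "if" part.

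For the converse, we show that $P_t\vdash U_s$ implies $t=s$ for all positions $s,t$, by induction from the end of the chain of $s$. If $s=\bar q$, then $P_t=X_q$, so $t=s$. Otherwise, as $P_t\ne N$, Property 4 shows that $t$ is a state and that $P_{t^+}\vdash U_{s^+}$. Thus $t^+=s^+$ and $t=s$. Now if $P_t\vdash W_E$, then (1) gives $P_{t^+}\vdash U_{s^+}$ for some $s\in E$, and so $t=s$. This proves (2).

Consider the set formed by $S$, the lexical types, and the types $P_s$ of states. We determine which of its members can serve as arguments.

- *Those deriving $W_E$* are exactly the $P_s$ with $s\in E$. This follows from (1) and (2), since $S$ derives no $U_t$.
- *Those deriving $N\backslash V_s$* have the form $A_2\backslash A_1$ with $N\vdash A_2$ and $A_1\vdash V_s$, by Property 4. The type of $\sharp$ does not qualify, since $S\nvdash V_s$. If $s$ is last in its chain, no $M_q$ qualifies. Otherwise, by (2) and because $s^+$ is not a head, $M_q$ qualifies iff the letter of $q[1]$ is in the label of $s^+$.

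So this set is closed under the GAB rules. The applicable rules are exactly the steps, the jumps, and the final applications of $\sharp$ and $\flat$. In particular, the trees that receive $P_s$ are the combs of the strings of $L_{\{s\}}$. Theorem 3 concludes the proof. ■

### 3.4 Forcing combs from strings

**Property 12** *Let $G$ be rigid, let $\Gamma_0,\Gamma$ be sets of letters, and let $t\in\Gamma_0$. Suppose that $\mathcal L(G)$ contains $\flat t$, the strings $a\sharp$ for $a\in\Gamma_0$, and the strings $tx\sharp$ and $\flat tx$ for $x\in\Gamma$. Then every tree of $\mathcal{BL}(G)$ with yield in $\Gamma_0\Gamma^*\sharp$ is a comb.*

**Proof:** We use the quasigroup interpretation of NL [20], in an elementary form. A type is *reduced* if it has no subformula of the form $B/(A\backslash B)$ or $(B/A)\backslash B$. Define a reduced type $\nu(A)$ as follows. Primitive types are unchanged. If $\nu(C)=D\backslash\nu(B)$, then $\nu(B/C)=D$; otherwise $\nu(B/C)=\nu(B)/\nu(C)$. The case of $\backslash$ is symmetric.

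For reduced types, write $\alpha\cdot\beta=\gamma$ when $\alpha=\gamma/\beta$ or $\beta=\alpha\backslash\gamma$. Any two of $\alpha,\beta,\gamma$ determine the third. Indeed, for given $\alpha,\beta$ the two cases exclude each other by size. For given $\beta,\gamma$ or $\alpha,\gamma$ they do so because the types are reduced. By definition,

$$\nu(B/C)\cdot\nu(C)=\nu(B),\qquad \nu(C)\cdot\nu(C\backslash B)=\nu(B).$$

It follows by induction along Property 4 that $A\vdash B$ implies $\nu(A)=\nu(B)$. The first case of that property is immediate. In the second we obtain $\nu(A)\cdot\nu(C)=\nu(B)$, hence $\nu(A)=\nu(B/C)$. So in a GAB rule, the value under $\nu$ of the conclusion is the product of the values of the premises.

Let $\alpha$ and $\beta$ be the values of the types of $t$ and $\sharp$. Then $\alpha\cdot\beta=S$, and all letters of $\Gamma_0$ have value $\alpha$. Let $x\in\Gamma$. According to its bracketing, $tx\sharp$ gives $x$ the value $\alpha\backslash\alpha$ or $\beta/\beta$. Likewise, $\flat tx$ gives it the value $\alpha\backslash\alpha$ or $S\backslash S$. Hence $x$ has value $\mu=\alpha\backslash\alpha$.

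The product $\mu\cdot\mu$ is undefined. So is $\mu\cdot\beta$, which would require $\beta=\mu\backslash\gamma$, whereas $\beta$ is $\alpha\backslash S$ or a subformula of $\alpha$. Thus only the first two leaves of the tree can be siblings. Every subtree with at least two leaves then contains the first leaf, and the tree is a comb. ■

## 4 Chain Number Theorem

We first treat a separation problem, in which an automaton must accept all of a language $\mathit{Min}$ and nothing outside a language $\mathit{Max}$. Certain chains, called registers, will represent the variables of the system. The strings of $\mathit{Min}$ force special letters into their labels, and $\mathit{Max}$ forbids a jump after such a letter. A register can avoid these letters at some position only if two other registers, traversed in succession, read the same strings in its place. This implements addition.

**Construction of the Languages**

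For each pair $g=(B,C)$ that occurs in a clause, take two *registers* $Y_g,Z_g$, with $var(Y_g)=B$ and $var(Z_g)=C$. Take one more register $T$, with $var(T)=O$. The set $Q$ of *names* consists of the registers, a name $H_v$ for each register $v$, a name $F_g$ for each pair $g$, and two names $\Omega,F_\Omega$.

A *test* of the register $v$ is a letter $(v,\gamma)$, where $\gamma$ is a clause of $var(v)$. Let $D_v$ be the set of these tests. Exactly one register $v_I$ has variable $I$, and it has a single test $c_I$. The alphabet $\Delta_0$ consists of the tests, the letters $u_q,e_q$ for $q\in Q$, and two letters $b,u_J$.

A *template* is a chain automaton with one chain for each name, beginning as follows.

| $q$ | label $\Lambda_q$ of $q[1]$ | label of $q[2]$ | successors of $q$ |
|---|---|---|---|
| $H_v$ | $u_q$ | $e_q$ | $v$, $T$, and each $Y_g$ with $g$ in a clause of $var(v)$ |
| $Y_g$ | $u_q,b$ | $e_q,b$ | $Z_g$ |
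| $Z_g$ | $u_q,b$ | $e_q,b$ | $F_g$ |
| $T$ | $u_q,b$ | $e_q,b$ | $\Omega$ |
| $\Omega$ | $u_q,b$ | $e_q$ | $\Omega,F_\Omega$ |
| $F_g$ | $u_q$ and all tests $(v,\gamma)$ with $g\in\gamma$ | $e_q$ | none |
| $F_\Omega$ | $u_q$ and all tests | $e_q$ | none |

- A chain that is not a register has length 2, with jumps from its head to its successors.
- A register $v$ has any number of further states, each labelled $\{b\}$ or $\{b\}\cup D_v$. It has a jump to its successor from exactly the states labelled $\{b\}$.
- All chains are initial. The final states are all non-head states, and the heads of the $F_g$ and of $F_\Omega$.

Let $\mathit{Max}$ be the union of the languages of all templates. It is regular: a run enters each register at most once, so a finite automaton can guess the labels as it goes.

Call $u_v$, $e_v$ and the letters of $D_v$ the *own* letters of the register $v$. Call the letters $u_q$ for $q\in Q$, and the tests outside $D_v$, *foreign* to $v$. We need three facts.

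**(M1)** A two-letter string $xe_q$ is in $\mathit{Max}$ iff $x\in\Lambda_q$.

**(M2)** $u_{H_v}b\notin\mathit{Max}$. If a string of $\mathit{Max}$ begins with $u_{H_v}u_q$, then $q$ is a successor of $H_v$.

**(M3)** Let $x$ be an own letter of $v$ and let $y$ be foreign to $v$. No string of $\mathit{Max}$ contains $xy$. If one contains $xby$, then $y\in\Lambda_q$, where $q$ is the successor of $v$.

The first two are read off the table. For (M3), if $x$ is read at the head of $F_g$ or $F_\Omega$, only a letter $e_q$ can follow. Otherwise $x$ is read in $v$, at a state without jumps, so the next letter is read by a step in $v$. A foreign letter is never read by such a step.

An *obligation* is a string

$$o(c,i)=u_{H_v}\,b^{\,i-1}\,c\qquad(c\in D_v,\ i\ge3),$$

except that $i=3$ is omitted when $var(v)$ is marked. Let $\mathit{Min}$ consist of the obligations and of the strings $u_qe_q$ for $q\in Q$. It is a regular subset of $\mathit{Max}$. Finally, put

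$$w_n=u_J\,b^{\,4n-2}\,c_I .$$

The letter $u_J$ does not occur in $\mathit{Max}$.

**Property 13** *We have $n\in\mathcal K$ iff some chain automaton with at most $|Q|+1$ chains accepts a language $L$ such that*

$$\mathit{Min}\cup\{w_n\}\subseteq L\subseteq\mathit{Max}\cup\{w_n\}.$$

**Proof of $\Rightarrow$:** Let $m_0\in[O]_n$. Take the template in which each register $v$ has length $4m_0$, and $v[i]$ is labelled $\{b\}$ iff $i=4m-1$ with $m\in[var(v)]_n$. Add an initial chain $J$, with no jump to or from it. Its labels are $\{u_J,u_{H_{v_I}}\}$, then $4n-2$ times $\{b\}$, then $\{c_I\}$, and only its last state is final. This chain accepts $w_n$ and $o(c_I,4n-1)$. So the upper inclusion holds, and it remains to accept each obligation $o(c,i)$, where $c=(v,\gamma)$.

- If $i>4m_0$, go through $H_v$, then $T$ up to position $4m_0-1$, then the head of $\Omega$ exactly $i-4m_0$ times, then $F_\Omega$.
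- If $i\le4m_0$ and the label of $v[i]$ contains $c$, go through $H_v$ and $v$.
- Otherwise $i=4m-1$ with $m\le m_0$ and $m\in[var(v)]_n$. If $v=v_I$, use $J$. The case where $m=1$ and $var(v)$ is marked gives no obligation. In the remaining case, $\gamma$ contains a pair $g=(B,C)$ such that $m=m'+m''$ with $m'\in[B]_n$ and $m''\in[C]_n$. Go through $H_v$, then $Y_g$ up to position $4m'-1$, then $Z_g$ up to position $4m''-1$, then $F_g$. The two registers read $4m-2=i-1$ letters $b$.

**Proof of $\Leftarrow$:** Take any such automaton. We first identify its chains by a fooling-set argument [21]. Fix accepting runs on $w_n$ and on the strings $u_qe_q$. They start in different chains, since otherwise an exchange of first letters would contradict (M1). So they account for all the chains, which we name $J$ and $q\in Q$ accordingly. Further exchanges give the following.

- No accepting run jumps to $J$, since $u_J$ occurs only as a first letter.
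- For $q\in Q$, the label of $q[1]$ contains $u_q$ and is included in $\Lambda_q$, by (M1).
- The run on $u_qe_q$ therefore makes a step. So $q[2]$ is final and its label contains $e_q$.
- The label of $H_v[2]$ does not contain $b$, by (M2).

Suppose that $[O]_n=\emptyset$. Say that position $i$ of a register $v$ is *clear* if $v[i]$ does not exist, or if its label contains no own letter of $v$. We prove, by induction on $i$ and for all registers together:

$(*)$ *If position $i$ of $v$ is clear, then $i=4m-1$ for some $m\in[var(v)]_n$.*

This gives a contradiction, because all large even positions are clear.

Positions 1 and 2 are not clear. Let position $i\ge3$ of $v$ be clear. If $i=3$ and $var(v)$ is marked, or if $v=v_I$ and $i=4n-1$, there is nothing to prove. Otherwise, let $\gamma$ be any clause of $var(v)$, put $c=(v,\gamma)$, and consider an accepting run on $o(c,i)$.

This run does not start in $J$, since $u_Jb^{i-1}c\neq w_n$. So it starts in $H_v$ and jumps at once. By an exchange and (M2), it jumps to a successor of $H_v$. It also has the following property.

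$(**)$ *Suppose that the run reads $b$ at position $j$ of a register $v'$, and that the label of its next state contains a letter $y$ foreign to $v'$. Then $j=4m-1$ with $m\in[var(v')]_n$. Moreover $v'\ne T$, and $y\in\Lambda_q$ for the successor $q$ of $v'$.*

Indeed, position $j$ of $v'$ is clear, since otherwise exchanges would produce a factor $xy$ forbidden by (M3). As $j<i$, the induction hypothesis gives the form of $j$. It also gives $v'\ne T$, since $[O]_n=\emptyset$. Position $j-1$ is even and at least 2, so by the induction hypothesis it is not clear. The run has just visited it. Exchanges then produce a factor $xby$, where $x$ is an own letter of $v'$, and (M3) applies.

Taking $y=u_q$ in $(**)$, we see that the run can jump from a register only to its successor, and never jumps from $T$. So it never enters $\Omega$. The heads of the $F_g$ cannot read $b$. Hence the last $b$ is read at some position $j$ of a register $v'$.

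*Suppose that $v'=v$.* If $v=Z_g$, then $g$ occurs in no clause of $var(v)$, by Property 7. So $Y_g$ is not a successor of $H_v$. Thus, whatever $v$ is, it was entered directly from $H_v$, and $j=i-1$. Since position $i$ is clear, $c$ is read after a jump to the successor of $v$. This requires $v=Z_g$ with $g\in\gamma$, which we have just excluded.

*Therefore $v'\ne v$*, and $c$ is foreign to $v'$. By $(**)$, $v'=Z_g$ for some $g=(B,C)\in\gamma$, and $j=4m''-1$ with $m''\in[C]_n$. As $Z_g\ne v$, the run entered $Z_g$ from $Y_g$, and $Y_g$ from $H_v$. By $(**)$ again, it left $Y_g$ at a position $4m'-1$ with $m'\in[B]_n$. Counting the letters $b$ gives $i=4(m'+m'')-1$.

There is at least one clause, and this argument applies to each of them. So $m=(i+1)/4$ is an integer and belongs to $[var(v)]_n$, which proves $(*)$. ■

We now pass from separation to equality. We cover $\mathit{Max}\setminus\mathit{Min}$ by additional chains that cannot be used for anything in $\mathit{Min}$.

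**Theorem 14** *There are an alphabet $\Delta\supseteq\Delta_0$, a regular language $R\subseteq\Delta^+$ and an integer $p\ge2$ such that $R\cup\{w_n\}$ is accepted by an automaton with at most $p$ chains iff $n\in\mathcal K$.*

*Moreover, $R$ itself, and $R\cup\{w_n\}$ for each $n\in\mathcal K$, are accepted by automata with exactly $p$ chains, one of which is initial and is not the target of any jump.*

**Proof:** Take a nondeterministic automaton for $\mathit{Max}\setminus\mathit{Min}$ in which each state $\sigma$ reads a single letter $x_\sigma$ and lies on an accepting run. Let $r$ be its number of states. Turn each $\sigma$ into a chain with labels $\{x_\sigma\},\{d_\sigma\}$, where $d_\sigma$ is a new letter. The heads keep their initial and final status, and the transitions become jumps between heads. Add a jump from each second state back to its own head.

Let $L'$ be the language of this chain automaton. In its strings, $d_\sigma$ is always preceded and followed by a letter $x_\sigma$ read at the head $\sigma$. Erasing all factors $d_\sigma x_\sigma$ gives a string of $\mathit{Max}\setminus\mathit{Min}$. Put

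$$R=L'\cup\mathit{Min},\qquad p=|Q|+1+r.$$

If $n\in\mathcal K$, the disjoint union of this automaton and the one built in Property 13 accepts $R\cup\{w_n\}$. Its chain $J$ is initial and is not the target of a jump. Deleting $u_J$ from the head of $J$ gives an automaton for $R$.

Conversely, let an automaton with at most $p$ chains accept $R\cup\{w_n\}$. For each $\sigma$, it accepts strings containing arbitrarily high powers of $d_\sigma x_\sigma$. Its chains are finite, so on a high enough power the run enters some head $h_\sigma$ twice at positions of the same parity. This gives a cycle at $h_\sigma$ that reads a string

$$\pi_\sigma\in(d_\sigma x_\sigma)^+\cup(x_\sigma d_\sigma)^+.$$

*The heads $h_\sigma$ are distinct.* Suppose that $h_\sigma=h_\rho$ with $\sigma\ne\rho$. Then $\pi_\sigma\pi_\rho\pi_\sigma$ is a factor of a string of $L'$. In such a string, $d_\sigma$ and $d_\rho$ are always separated by at least two letters of $\Delta_0$, so the two junctions need four such letters. But each of $\pi_\sigma,\pi_\rho$ has a letter of $\Delta_0$ at exactly one end, so the junctions contain only two.

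*No accepting run on $\mathit{Min}\cup\{w_n\}$ visits $h_\sigma$.* Suppose that an accepting run on $ww'\in\Delta_0^+$ is at $h_\sigma$ after $w$. Then $w\pi_\sigma w'\in L'$. Erasing the factors $d_\sigma x_\sigma$ gives back $ww'$; when $\pi_\sigma$ ends with $d_\sigma$, this uses the fact that $w'$ must begin with $x_\sigma$. Hence $ww'\in\mathit{Max}\setminus\mathit{Min}$.

Delete the $r$ chains with heads $h_\sigma$, and restrict all labels to $\Delta_0$. The result has at most $|Q|+1$ chains and satisfies the inclusions of Property 13. So $n\in\mathcal K$. ■

## 5 Undecidability Theorems

### 5.1 Coding chains by lexical entries

Fix $k\ge1$, and take $\Delta,R,p$ from Theorem 14. A $k$-valued grammar limits the number of chains for each letter. To limit their total number instead, we insert $p$ letters that will carry the chains, and we keep all other entries occupied by auxiliary sentences.

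Let $\Gamma=\Delta\cup\{z_1,\dots,z_{p-1}\}$ and

$$\Sigma=\Gamma\cup\{z_0,\ t_0,\dots,t_{k-1},\ t'_1,\dots,t'_{k-1},\ \sharp,\ \flat\}.$$

Write $z=z_1\cdots z_{p-1}$, and define

$$code(x_1\cdots x_m)=z_0\,zx_1\,zx_2\cdots zx_m,$$

$$K_0=t_0\Gamma\ \cup\bigcup_{x\in\Delta}t_0x^*,\qquad K_j=\bigcup_{x\in\Gamma\cup\{z_0\}}t_jx^*t'_j\quad(1\le j<k).$$

For $R'\subseteq\Delta^+$, put $K(R')=code(R')\cup\{z_0\}\cup K_0\cup\dots\cup K_{k-1}$ and

$$\mathcal B(R')=\{comb(w\sharp)\mid w\in K(R')\}\ \cup\ \{(\flat,comb(w))\mid w\in K_0\}.$$

Let $\mathcal S(R')$ be the set of yields of $\mathcal B(R')$. Both sets are regular when $R'$ is.

**Property 15** *Suppose that $R'$ is accepted by an automaton with chains $0,\dots,p-1$, where chain $0$ is initial and is not the target of a jump. Then $\mathcal B(R')=\mathcal{BL}(G)$ for some $k$-valued grammar $G$.*

**Proof:** Replace chain $j$, whose labels are $\lambda_1,\dots,\lambda_\ell$, by a chain with labels

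$$z_j,\dots,z_{p-1},\ \lambda_1,\ z_1,\dots,z_{p-1},\ \lambda_2,\ \dots,\ \lambda_\ell,\ z_1,\dots,z_{p-1}.$$

A jump from $s$ to chain $j$ now starts $j-1$ places after the copy of $s$. Only chain 0 remains initial. If chain $j\ge1$ was initial, add a jump to it from the state $j-1$ places after the head of chain 0. The final states are that head and the copies of final states. This automaton accepts $code(R')\cup\{z_0\}$.

For $K_0$, add an initial chain with labels $\{t_0\},\{z_1,\dots,z_{p-1}\}$. For each $x\in\Delta$, add a one-state chain labelled $\{x\}$, with jumps to it from itself and from the head $t_0$. These states are all final, and they form $E_\flat$.

For each $K_j$ with $j\geq1$, add one-state chains for $t_j$ (initial), for $t'_j$ (final) and for each $x\in\Gamma\cup\{z_0\}$. The jumps go from $t_j$ and from $x$ to both $x$ and $t'_j$.

The resulting automaton is lexical, accepts $K(R')$, and has at most $k$ heads for each letter. Apply Theorem 11, with $E_\sharp$ the set of final states. ■

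**Property 16** *Let $G$ be $k$-valued, with $\mathcal L(G)\subseteq\mathcal S(R')$ and $comb(w\sharp)\in\mathcal{BL}(G)$ for all $w\in K(R')$. Then $R'$ is accepted by an automaton with at most $p$ chains, each of length at most the FA-arity of $G$.*

**Proof:** We work in $\mathcal A(G)$, and we let $t'_0$ be the empty string. Take either $x\in\Delta$ and $0\le j<k$, or $x\in\{z_0,\dots,z_{p-1}\}$ and $1\le j<k$. For $m$ greater than all chain lengths, an accepting run on $t_jx^mt'_j\sharp$ jumps on one of the first $m-1$ letters $x$. It thus enters the jump chain of some entry $\epsilon_{x,j}$ of $x$. Splicing at the head of this chain gives two facts.

- The entries $\epsilon_{x,j}$ are distinct for distinct $j$. Otherwise some string $t_jx^{m'}t'_{j'}\sharp$ with $j\ne j'$ would be accepted.
- No accepting run on a string $code(w)\sharp$ enters the jump chain of $\epsilon_{x,j}$. Otherwise some string beginning with $z_0$ and containing $xx$ would be accepted.

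Consider the accepting runs on strings $code(w)\sharp$. They never jump on a letter of $\Delta$, since all its $k$ entries are excluded. For $j\ge1$, at most one entry of $z_j$ remains, so all their jumps on $z_j$ lead to the same chain $q_j$. The letter $z_0$ has $k-1$ entries of the form $B\backslash A$, whose initial chains have length 1. So it has at most one longer initial chain $q_0$. Any $q_j$ that does not exist is omitted below.

In such a run, every letter of $\Delta$ is therefore read in some $q_j$, at a distance $ip-j$ from its head, for some $i\ge1$. We take the state at this distance as the $i$-th state of a new chain $j$, and restrict its label to $\Delta$. We keep it only if each earlier state of $q_j$, at a distance $d$ with $d+j\not\equiv0\pmod p$, has $z_{(d+j)\bmod p}$ in its label. The new automaton is completed as follows.

- Chain $j$ is initial if some run of $\mathcal A(G)$ on $z_0\cdots z_j$ ends at the head of $q_j$.
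- There is a jump from $s$ to chain $j\ge1$ if reading $z_1\cdots z_j$ can lead from $s$ to the head of $q_j$.
- A state $s$ is final if reading $\sharp$ can lead from $s$ to a final state.

An accepting run of the new automaton on $w\in\Delta^+$ expands to an accepting run of $\mathcal A(G)$ on $code(w)\sharp$. Conversely, the states that read letters of $\Delta$ in such a run of $\mathcal A(G)$ form an accepting run on $w$. So the new automaton accepts $R'$.

Finally, cut each chain after its last state that lies on an accepting run, and drop the unused chains. Since $ip-j\ge i$, Property 10 gives the bound on the lengths. ■

### 5.2 The existence of a $k$-valued NL grammar is undecidable

**Theorem 17** *For each $k\ge1$, there are a $k$-valued NL grammar $G_0$, with $\mathcal L(G_0)$ regular, and a computable sequence of trees $\tau_n$ with $O(n)$ leaves, such that:*

(i) *$\mathcal{BL}(G_0)\cup\{\tau_n\}$ is the bracketed language of a $k$-valued NL grammar iff $n\in\mathcal K$;*

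(ii) *when $k=1$, $\mathcal L(G_0)\cup\{yield(\tau_n)\}$ is the string language of a rigid NL grammar iff $n\in\mathcal K$.*

**Proof:** Theorem 14 and Property 15 give $G_0$ with $\mathcal{BL}(G_0)=\mathcal B(R)$. Let $R_n=R\cup\{w_n\}$ and $\tau_n=comb(code(w_n)\sharp)$. The two languages in the statement are $\mathcal B(R_n)$ and $\mathcal S(R_n)$. If $n\in\mathcal K$, the same two results give a $k$-valued grammar that generates both.

Conversely, a $k$-valued grammar with bracketed language $\mathcal B(R_n)$ satisfies the hypotheses of Property 16. When $k=1$, so does a rigid grammar with string language $\mathcal S(R_n)$, by Property 12 with $t=t_0$ and $\Gamma_0=\{t_0,z_0\}$. In both cases, Theorem 14 gives $n\in\mathcal K$. ■

**Corollary 18** *For each $k\ge1$, over a suitable fixed alphabet, it is $\Sigma^0_1$-complete whether a regular tree language equals $\mathcal{BL}(G)$ for some $k$-valued NL grammar $G$. Over a fixed alphabet, it is undecidable whether a regular string language equals $\mathcal L(G)$ for some rigid NL grammar $G$.*

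The first problem is in $\Sigma^0_1$ because one can enumerate the $k$-valued grammars and test the equality of regular tree languages.

### 5.3 The FA-arity has no computable bound

**Theorem 19** *From $n$ one can compute a grammar for $\mathcal{BL}(G_0)\cup\{\tau_n\}$ that has FA-arity $O(n)$ and is $k$-valued except for one additional entry. However, there is no total computable function $f$ such that, for all $n\in\mathcal K$, this language has a $k$-valued grammar of FA-arity at most $f(n)$. For $k=1$, the same holds for the string languages.*

**Proof:** Take the lexical automaton from which $G_0$ was built. Add an initial chain that spells $code(w_n)$, make its last state final, and apply Theorem 11. Only $z_0$ gains an entry.

For the second claim we follow the usual argument for non-recursive trade-offs [22]. Suppose that $f$ exists. By Property 16, applied as in the previous proof, $n\in\mathcal K$ iff $R_n$ is accepted by an automaton with at most $p$ chains of length at most $f(n)$. There are finitely many such automata over $\Delta$, and each can be tested. Thus $\mathcal K$ would be decidable. ■

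### 5.4 The bracketed problem is decidable for AB grammars

AB grammars use the rules of Definition 2 with $C=B$. For comparison, we record a short consequence of Kanazawa's work.

**Property 20** *Given $k$ and a regular tree language $\mathcal B$, one can decide whether $\mathcal B$ is the bracketed language of a $k$-valued AB grammar.*

**Proof:** We use two results of [3]. They pass from FA structures to bracketings because a tree has finitely many FA labellings; for the second one, this is the theorem of [3] on finite-valued relations.

- From a finite set $D$ of trees, one can compute finitely many $k$-valued *candidates* generating all of $D$, such that every $k$-valued language containing $D$ contains the language of a candidate.
- The $k$-valued languages over a fixed alphabet have finite elasticity: there are no infinite sequences of trees $\theta_i$ and of such languages $L_i$ with $\theta_0,\dots,\theta_{i-1}\in L_i$ and $\theta_i\notin L_i$.

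For $m=1,2,\dots$, compute the candidates for the set $D_m$ of trees of $\mathcal B$ with at most $m$ leaves. Answer yes if one of them generates exactly $\mathcal B$. Answer no if none generates a subset of $\mathcal B$. Both answers are correct.

If the procedure never stopped, every finite subset of $\mathcal B$ would lie in a $k$-valued language strictly included in $\mathcal B$. Choosing the $L_i$ and $\theta_i$ in turn would then contradict finite elasticity. ■

## 6 Conclusion

**Recovering the arity.** A language of FA structures determines the FA-arity of its grammars, and this is what the learning algorithm of [7] uses. Once the functor labels are erased, even a finite automaton for the entire language gives no computable bound on the arity of a $k$-valued grammar for it. The difficulty therefore goes beyond the finiteness of samples.

**Minimizing lexical ambiguity.** One can decide whether two NL grammars have the same bracketed language. Yet the least $k$ for which a given grammar has a $k$-valued equivalent in this sense is not computable. One cannot even decide whether the language of a fixed rigid grammar stays rigid when one sentence is added.

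**Strings with $k\geq2$.** This case is not settled here. Property 12 relies on rigidity, and positive examples alone cannot play the same role for larger $k$: the types $S$ and $S/S$, given to every letter, generate all non-empty strings with right-branching trees.

The table gives the status of the existence problem (\* marks the results of this article).

| Grammars \ Input | Regular set of strings | Regular set of well-bracketed strings |
|---|---|---|
| $k$-valued AB | not treated here | decidable, as a consequence of [3] |
| rigid NL | undecidable\* | $\Sigma^0_1$-complete\* |
| $k$-valued NL, $k\ge2$ | not settled here | $\Sigma^0_1$-complete\* |

## References

[1] E. M. Gold, Language identification in the limit, Information and Control 10 (1967) 447–474.

[2] W. Buszkowski, G. Penn, Categorial grammars determined from linguistic data by unification, Studia Logica 49 (1990) 431–454.

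[3] M. Kanazawa, Learnable Classes of Categorial Grammars, CSLI Publications, 1998.

[4] J. Lambek, On the calculus of syntactic types, in: Structure of Language and its Mathematical Aspects, American Mathematical Society, 1961, pp. 166–178.

[5] D. Béchet, A. Foret, k-valued non-associative Lambek categorial grammars are not learnable from strings, in: ACL 2003, pp. 351–358.

[6] D. Béchet, A. Foret, On intermediate structures for non-associative Lambek grammars and learnability, in: Categorial Grammars 2004, pp. 180–194.

[7] D. Béchet, A. Foret, k-valued non-associative Lambek grammars are learnable from generalized functor-argument structures, Theoretical Computer Science 355 (2006) 139–152.

[8] D. Béchet, A. Foret, k-valued non-associative Lambek grammars (without product) form a strict hierarchy of languages, in: LACL 2005, Springer, pp. 1–17.

[9] C. Costa Florêncio, Consistent identification in the limit of rigid grammars from strings is NP-hard, in: ICGI 2002, Springer, pp. 49–62.

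[10] M. Vishnikin, A. Okhotin, Categorial grammars with unique category assignment, arXiv:2505.14559 (2025).

[11] A. N. Safiullin, Derivability of admissible rules with simple premises in the Lambek calculus, Moscow University Mathematics Bulletin 62 (2007) 168–171.

[12] J. Gruska, On the size of context-free grammars, Kybernetika 8 (1972) 213–218.

[13] T. Jiang, B. Ravikumar, Minimal NFA problems are hard, SIAM Journal on Computing 22 (1993) 1117–1141.

[14] K. Hashiguchi, Algorithms for determining the smallest number of nonterminals (states) sufficient for generating (accepting) a regular language, in: ICALP 1991, Springer, pp. 641–648.

[15] A. Jeż, A. Okhotin, Conjunctive grammars over a unary alphabet: undecidability and unbounded growth, Theory of Computing Systems 46 (2010) 27–58.

[16] E. Aarts, K. Trautwein, Non-associative Lambek categorial grammar in polynomial time, Mathematical Logic Quarterly 41 (1995) 476–484.

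[17] A. Okhotin, Conjunctive grammars, Journal of Automata, Languages and Combinatorics 6 (2001) 519–535.

[18] B. S. Baker, R. V. Book, Reversal-bounded multipushdown machines, Journal of Computer and System Sciences 8 (1974) 315–332.

[19] A. Okhotin, On the equivalence of linear conjunctive grammars and trellis automata, RAIRO Theoretical Informatics and Applications 38 (2004) 69–88.

[20] A. Foret, On the computation of joins for non associative Lambek categorial grammars, in: UNIF 2003.

[21] J.-C. Birget, Intersection and union of regular languages and state complexity, Information Processing Letters 43 (1992) 185–190.

[22] J. Hartmanis, On the succinctness of different representations of languages, SIAM Journal on Computing 9 (1980) 114–120.
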